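# Tight Bias–Regret Trade-offs for Leader Rules in Stochastic Shortest Path with Adversarial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic shortest path with adversarial costs, known transition and full information, entropy regularization gives the optimal expected regret $\tilde O(\sqrt{DT_\star K})$. Here $D$ is the diameter, $T_\star$ is the hitting time of the optimal policy, and $K$ is the number of episodes. Chen, Luo and Wei (2021) reach the same rate with high probability by skewing the occupancy measure, which biases the costs. We prove that no regularizer or perturbation chosen in advance can replace this bias. Every unbiased regularized or perturbed leader has high-probability regret $\Omega(T_\star^{1/3}(DK)^{2/3})$, even if its penalty is random, non-convex, tailored to the transition, and different in every episode.

More generally, we determine up to logarithmic factors the best regret for every level of bias. It follows that the amount of skew used by Chen, Luo and Wei is the least that gives the minimax rate. The proof uses a cost sequence on which following the leader is much riskier than following any fixed policy, and a random delay that neutralizes time-varying penalties.

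## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner moves through a Markov decision process (MDP) until it reaches a goal, paying a cost at each step. We consider $K$ episodes with a known transition. An adversary picks the cost function of each episode, and the learner sees it when the episode ends. The regret $R_K$ compares the cost that the learner actually pays with the expected cost of the best fixed policy.

For this problem, Chen, Luo and Wei (2021), henceforth CLW, show that the minimax regret is $\tilde\Theta(\sqrt{DT_\star K})$. In expectation, it suffices to run entropic mirror descent on the true costs. Their high-probability algorithm also multiplies the cost of step $h$ by $1+\lambda h$. They explain that merely capping the episode length leads to $\tilde O(\sqrt{DT_{\max}K})$, where $T_{\max}$ is the hitting time of the optimal policy from its worst starting state.

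Biasing the costs is unusual under full information, where high-probability bounds normally follow from expected ones. One might hope that a better regularizer, decision set or learning-rate schedule makes the skew unnecessary. We show that it does not.

We study *leader rules*, which minimize a cumulative surrogate loss plus a penalty. A rule has bias $\beta$ if its surrogate is within a factor $1+\beta$ of the true expected cost. Given bounds $T_\star\le T$ and $T_{\max}\le U$, define

$$
r=\min\Big\{\sqrt{DUK},\quad T^{1/3}(DK)^{2/3},\quad \frac U\beta,\quad \sqrt{\frac{DTK}{\beta}}\Big\}, \tag{1}
$$

where the last two terms are infinite if $\beta=0$. Our results are the following (see also Table 1).

- **A lower bound for all penalties.** Every leader rule with bias $\beta$ has high-probability regret $\Omega(r)$ whenever $r$ exceeds the minimax rate by a large constant factor (Theorem 6). For unbiased rules this is $\Omega(K^{2/3})$ even when $D$ and $T$ are constants. For deterministic regularizers and freshly drawn perturbations, regret this large occurs with constant probability.
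- **A matching upper bound.** A retuned version of CLW's algorithm has bias at most $\beta$ and regret $\tilde O(\sqrt{DTK}+r)$ with high probability (Theorem 8).
- **The least sufficient bias.** When $T_{\max}\gg T_\star$ and $K$ is large, the minimax rate requires $\beta=\tilde\Omega(T_{\max}/\sqrt{DT_\star K})$. This is the size of CLW's skew.

**Table 1.** Best worst-case guarantees, up to logarithmic factors. Here $R_K^+=\max\{R_K,0\}$.

| Learners | $\mathbb E[R_K]$ | $\mathbb E[R_K^+]$ |
|---|---|---|
| Unrestricted | $\sqrt{DTK}$ (CLW) | $\sqrt{DTK}$ (CLW, for large $K$) |
| Unbiased leader rules | $\sqrt{DTK}$ | $\min\{\sqrt{DUK},\,T^{1/3}(DK)^{2/3}\}$ (**this work**) |
| Leader rules with bias $\beta$ | $\sqrt{DTK}$ | $\sqrt{DTK}+r$ (**this work**) |

**Techniques.** CLW show that the total variance of the optimal policy's cost is $O(DT_\star K)$. Our MDP has many routes, each of which respects this bound. The adversary makes each route the leader in turn, and spends its entire variance budget while it leads. A learner that stays near the leader collects the variance of all routes.

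Such a learner can still be safe if its expected regret is very negative, and this is how the skewed algorithm succeeds. We show that a rule with small bias cannot build up this margin. A time-varying penalty can exploit any particular cost sequence, so we start the sequence after a random delay with a linearly decreasing distribution. The gain from timing is then at most a constant times the rule's own worst-case regret, plus a bias term.

**Related work.** Adversarial SSP was introduced by Rosenberg and Mansour (2021), building on the occupancy-measure method of Zimin and Neu (2013). Chen and Luo (2021) use the skew for unknown transitions, and Chen, Luo and Rosenberg (2022) use correction terms in policy optimization. Johnson et al. (2025) show that one regularizer, the negative entropy, loses a logarithmic factor on sparse costs. Perturbed leaders (Kalai and Vempala, 2005) are analyzed for finite-horizon MDPs by Wang and Dong (2020) and Dai, Luo and Chen (2022). We know of no earlier SSP lower bound that exceeds the minimax rate and covers all regularizers.

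Under bandit feedback, biased estimators are the classical route to high-probability bounds (Auer et al., 2002), although Lee et al. (2020) avoid them. Gaps between expectation and deviation are known for particular algorithms in other problems (Audibert, 2007; Altschuler and Talwar, 2018).

Our proof borrows two ideas. The self-looping states with an exit to a fast state come from CLW's lower bound. The fact that regularized leaders cannot have very negative regret is due to Gofer and Mansour (2016), and was extended to adaptive regularizers by Guzmán, Mehta and Mortazavi (2021). The adaptive case of Lemma 4 follows their potential argument. The case of arbitrary schedules needs the random delay.

## 2 Preliminaries

An MDP has $S$ states including a start $s_0$, a separate goal $g$, and a set $\Gamma$ of $SA$ state-action pairs. In episode $k$, the learner picks a policy $\pi_k$, runs it from $s_0$ to $g$, and then observes $c_k\in[0,1]^\Gamma$. Let $X_k$ be the cost paid in this episode. Cost sequences are fixed in advance.

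**Policies and hitting times.** A policy may be randomized and may depend on the history of the episode. It must have finite expected length. Its occupancy measure $q_\pi(s,a)$ is the expected number of visits to $(s,a)$. For $C\in\mathbb R_{\ge0}^\Gamma$, write

$$J(\pi,C)=\langle q_\pi,C\rangle,\qquad \mathrm{OPT}(C)=\min_\pi J(\pi,C),\qquad \mathrm{gap}(\pi,C)=J(\pi,C)-\mathrm{OPT}(C).$$

The fast policy $\pi^f$ minimizes the expected time to reach $g$ from every state. The largest of these times is the diameter, which we assume finite. As in CLW, $\pi^\star$ is a deterministic stationary proper policy that is optimal for $\sum_kc_k$ from every state. Its expected hitting time from $s_0$ is $T_\star$, and its largest expected hitting time from any state is $T_{\max}$.

**Learning objective.** The regret is $R_K=\sum_kX_k-\mathrm{OPT}(\sum_kc_k)=\mathrm{Reg}+\mathrm{Dev}$, where

$$\mathrm{Reg}=\sum_kJ(\pi_k,c_k)-\mathrm{OPT}\Big(\sum_kc_k\Big),\qquad \mathrm{Dev}=\sum_k\big(X_k-J(\pi_k,c_k)\big).$$

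The terms of $\mathrm{Dev}$ are martingale differences. We measure the upper tail of the regret by $\mathbb E[R_K^+]$, and also state the theorems in terms of probabilities.

**Leader rules.** Any learner can be written as a regularized leader if its penalty may depend freely on the data. Some restriction is therefore needed, and we allow either of two.

**Definition 1.** A *leader rule with bias* $\beta\in[0,1]$ has a set $\Pi$ of policies and plays

$$\pi_k\in\arg\min_{\pi\in\Pi}\ \sum_{j<k}\ell_j(\pi)+\psi_k(\pi).$$

The surrogates satisfy $J(\pi,c_j)\le\ell_j(\pi)\le(1+\beta)J(\pi,c_j)$. The penalties $\psi_k:\Pi\to[0,\infty]$ are normalized by $\inf\psi_k=0$, and the minimum is assumed to be attained. The rule must be of one of the following types.

- *Scheduled.* We have $\ell_j(\pi)=\ell(\pi,c_j)$. The functions $\ell,\psi_1,\dots,\psi_K$ are determined by a random seed drawn before the game. Ties are broken using the seed and the past cost functions. For this type we set $B=0$.
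- *$B$-adaptive.* The surrogates and penalties may depend on everything observed so far. They satisfy $\psi_{k+1}\le\psi_k+b_k$ for some $b_k\ge0$ with $\sum_kb_k\le B$ almost surely.

All ingredients may depend on the MDP and on $K$. A rule is *unbiased* if $\beta=0$. It has *independent episodes* if $X_1,\dots,X_K$ are independent for every fixed cost sequence.

Unbiased scheduled rules include Follow-the-Regularized-Leader with any preset sequence of regularizers, decision sets and learning rates. They include Hedge over any set of policies, and Follow-the-Perturbed-Leader with arbitrarily correlated noise. Adding a constant to all costs is also covered, since this only changes $\psi_k$. A scheduled rule has independent episodes if it is deterministic or draws fresh noise in each episode.

Adaptive rules cover penalties $\psi/\eta_k$ with a data-dependent monotone learning rate. An increasing rate has $B=0$. A decreasing rate has $B\le\sup\psi/\eta_K$, which is the penalty term in its usual regret bound.

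Finally, the surrogate need not be linear in the costs. It may be a skewed cost, a mean-variance objective, or a loss with a second-order correction.

**Other notation.** We write $x^\pm=\max\{\pm x,0\}$ and $[n]=\{1,\dots,n\}$. The expectation $\mathbb E_k$ conditions on the cost sequence, the earlier episodes and $\pi_k$. The notation $\tilde O$ hides logarithms of $S,A,T,K$.

## 3 A Lower Bound for Leader Rules

Section 3.1 builds a cost sequence on which every learner that stays near the leader has a large deviation. Section 3.2 shows that leader rules stay near the leader and cannot absorb this deviation. Proofs are in Appendix A.

### 3.1 Following the leader is risky

Fix $D\ge1$ and $T\ge D+1$. The construction uses integers $n,m\ge1$ and a real number $L$ such that, with $G=nmT$,

$$T\le L\le G,\qquad m\max\{nT,L\}\le DK/100. \tag{2}$$

**Definition 2.** The MDP $M(n,L)$ has states $s_0$, $f$, and $x_i,y_i$ for $i\in[n]$. Let $p=T/(2L)$.

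- At $s_0$ the learner picks a *route* $i\in[n]$. It moves to $x_i$ with probability $1/2$, to $y_i$ with probability $p$, and to $g$ otherwise.
- At $x_i$ and $y_i$, the action *stay* reaches $g$ with probability $1/T$ and $1/L$ respectively, and otherwise remains in place. The action *leave* moves to $f$.
- At $f$, the only action reaches $g$ with probability $1/D$, and otherwise remains in place.

To *charge* $x_i$ or $y_i$ means to give its *stay* action cost $1$. To charge $f$ means to give its only action cost $1$. All other costs are $0$.

Let $W=\lfloor K/3\rfloor$. The *script* $d_1,\dots,d_W$ first charges $f$ for $W_0=\lceil4m\max\{nT,L\}/D\rceil$ episodes. Then, for $i=1,\dots,n$, it runs stage $i$:

1. Charge every $x_{i'}$ with $i'\ne i$ for $2m$ episodes.
2. Charge only $y_i$ for $2m$ episodes.

These steps take at most $0.09K\le W$ episodes by (2), and the remaining $d_j$ are zero. Let $C_j=d_1+\dots+d_j$. Playing the script *with delay* $t$ means that $c_{t+j}=d_j$ and all other cost functions are zero.

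The diameter of $M(n,L)$ is at most $D+2$. Every policy has expected hitting time at most $T$ from $x_i$, at most $L$ from $y_i$, and at most $1+T/2+pL=T+1$ from $s_0$. So the bounds on $T_\star$ and $T_{\max}$ hold for all cost sequences.

The initial charges on $f$ make leaving look bad for the rest of the script. The first half of stage $i$ then gives route $i$ a lead of $mT$, and the second half takes it back. A learner on route $i$ repays this lead in rare lumps of size about $L$. This adds variance of order $mTL$ per stage, and $GL$ in total.

**Lemma 3.** We have $\mathrm{OPT}(C_W)=G$. Suppose the script is played against an arbitrary learner, with a delay $t\le K-W$ drawn independently in advance. If $\mathbb E[\mathrm{gap}(\pi_{t+j},C_{j-1})]\le mT/4$ for all $j\in[W]$, then

$$\mathbb E[\mathrm{Dev}^2]\ge GL/16\qquad\text{and}\qquad\mathbb E[\mathrm{Dev}^+]\ge\sqrt{GL}/8000.$$

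CLW remark that they do not know how to keep the learner's total variance at $O(DT_\star K)$. Taking $L=nT$ and $G=\Theta(DK)$ shows that this is impossible for a learner that stays close to the leader: its variance is $\Omega(nDTK)$.

### 3.2 Leader rules cannot absorb the risk

We test a rule on a finite family $\mathcal C$ of cost sequences of length $K$. A sequence belongs to $\mathcal C$ if it is zero outside one interval, and on that interval it is either

- a prefix of the script, or
- at most $W$ copies of $C_j/W$, for some $j$.

Let $\rho$ be the largest value of $\mathbb E[R_K^+]$ over $\mathcal C$, and let

$$\Delta=\rho+B+\beta G.$$

**Lemma 4.** For every leader rule there is a distribution of the delay $t$ under which

(a) $\mathbb E[\mathrm{gap}(\pi_{t+j},C_{j-1})]\le24\Delta$ for every $j\in[W]$, and

(b) $\mathbb E[\mathrm{Reg}^-]\le26\Delta$.

For a scheduled rule, nothing is assumed about the size of the penalties or how fast they change. The constant sequences in $\mathcal C$ supply this control. They show that, on average over $k$, the penalty $\psi_k$ raises the optimal value at $C_j$ by only $O(\Delta)$. Summation by parts against the distribution of the delay then gives (b).

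Since $\mathrm{Dev}^+\le R_K^++\mathrm{Reg}^-$, the two lemmas combine as follows.

**Proposition 5.** Under (2), every leader rule on $M(n,L)$ satisfies

$$\rho+B+\beta G\ge\kappa\min\{mT,\sqrt{GL}\},\qquad\kappa=10^{-6}.$$

Choosing $n$, $m$ and $L$ gives the main result.

**Theorem 6.** There is an absolute constant $\epsilon>0$ with the following property. Let $D\ge1$, $D+1\le T\le\min\{U,K\}$ and $\beta\in[0,1]$, and suppose that $r$ in (1) is at least $(2/\epsilon)\sqrt{DTK}$. Then there is an MDP such that:

- Its diameter is at most $D+2$. Every policy has expected hitting time at most $T+1$ from $s_0$ and at most $U$ from every state.
- For every leader rule with bias $\beta$ that is scheduled or $(\epsilon r)$-adaptive, some fixed cost sequence gives
$$\mathbb E[R_K^+]\ge2\epsilon r\qquad\text{and}\qquad\Pr[R_K\ge\epsilon r]\ge1/K.$$
- If the rule has independent episodes, the last probability is at least $\epsilon/20$.

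The remaining range of $r$ is covered by CLW's Theorem 3. For $K\ge T\ge D+1$, it gives expected regret $\Omega(\sqrt{DTK})$ for every learner, on an MDP with diameter $D+2$ and all hitting times at most $T+1$.

As an example, let $D$ and $T$ be constants and $\beta=0$. Then $n$ and $L$ are of order $K^{1/3}$, and $m$ is of order $K^{2/3}$. On this MDP, the length constraint in CLW's Algorithm 1 with parameter $T+1$ is vacuous, so that algorithm coincides with an unbiased regularized leader. Its expected regret is $\tilde O(\sqrt K)$, yet its regret is $\Omega(K^{2/3})$ with constant probability. Their skewed algorithm has regret $\tilde O(\sqrt K)$ with high probability on the same MDP.

The separation also persists on a fixed MDP as $K$ grows.

**Corollary 7.** The MDP $M(n,nT)$ has $SA=5n+1$. If $DK\ge100n^3T$, then every unbiased scheduled rule on it has $\mathbb E[R_K^+]=\Omega(\sqrt{DT\,SA\,K})$ on some cost sequence.

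Thus on this MDP, an unbiased scheduled rule with full information does no better than the rate CLW obtain with bandit feedback.

## 4 A Matching Upper Bound

We now show that all four terms in (1) are correct. The algorithm is CLW's Algorithm 3 written as a regularized leader, and the analysis follows theirs. There are two changes. We count the true cost of the steps after truncation, so that the surrogate fits Definition 1. We also choose the truncation point according to the available bias.

For a horizon $H$, let $\Pi_H$ contain the policies that act in a time-dependent Markov way for $H$ steps, then follow $\pi^f$, and have expected length at most $2T$. For $h\le H$, let $q_\pi(s,a,h)$ be the probability of visiting $(s,a)$ at step $h$. Let $q_\pi(s,a,H+1)$ be the expected number of visits after step $H$. These vectors form a polytope.

> **Algorithm 1: Regularized leader with a bias budget**
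>
> **Input:** $D,T,U,K,\beta$, and $r$ from (1).
>
> **Parameters:** $H=\min\{\lceil2U\rceil\lceil\log_2K\rceil,\ \lceil DTK/r\rceil\}$ and $\eta=\frac12\sqrt{T/(DK)}$. If $r$ equals one of the first two terms of (1), set $\lambda=0$. Otherwise set $\lambda=\min\{\beta/(H+1),\ 1/\sqrt{DTK}\}$.
>
> **Define:** $\ell(\pi,c)=\sum_{s,a,h}(1+\lambda h)\,q_\pi(s,a,h)\,c(s,a)$ and $\psi(\pi)=\frac1\eta\sum_{s,a,h}q_\pi(s,a,h)\ln q_\pi(s,a,h)$, shifted to have minimum $0$.
>
> **For** $k=1,\dots,K$: play $\pi_k\in\arg\min_{\pi\in\Pi_H}\sum_{j<k}\ell(\pi,c_j)+\psi(\pi)$.

This is a deterministic scheduled rule with bias $\lambda(H+1)\le\beta$.

**Theorem 8.** Suppose that the diameter is at most $D$, $T_\star\le T$, $T_{\max}\le U$, $1\le D\le T\le\min\{U,K\}$ and $K\ge2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$R_K\le\tilde O\big(\sqrt{DTK}+r\big)\cdot\ln(2/\delta).$$

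In particular, $\mathbb E[R_K^+]=\tilde O(\sqrt{DTK}+r)$.

**How much bias is needed.** Suppose a scheduled rule guarantees $\mathbb E[R_K^+]\le\gamma\sqrt{DTK}$, with $\gamma\ge1$, on the MDPs of Theorem 6. Then $r=O(\gamma\sqrt{DTK})$. If $U/T\gg\gamma^2$ and $DK/T\gg\gamma^6$, the first two terms of (1) are too large. Hence

$$\beta=\Omega\Big(\min\Big\{\frac{U}{\gamma\sqrt{DTK}},\ \frac1{\gamma^2}\Big\}\Big).$$

CLW use $\lambda=\tilde\Theta(1/\sqrt{DT_\star K})$ and a horizon $H=\tilde\Theta(T_{\max})$, with $K\ge H^2$. Their bias $\lambda H$ meets this bound up to logarithmic factors.

## 5 Conclusion

For leader rules in adversarial SSP, the best high-probability regret with bias $\beta$ is $\tilde\Theta(\sqrt{DTK}+r)$. Without bias, the worst-case exponent of $K$ is $2/3$, and no schedule of regularizers or perturbations lowers it.

The lower bound concerns a class of algorithms, as it must, since the minimax rate is attainable. It does not cover data-dependent penalties that grow by more than $\epsilon r$. In general it also does not cover mirror descent with active inequality constraints, whose projections discard part of the past. We do not know whether such forgetting can replace the skew. We also leave open whether the second, negative bias in CLW's bandit algorithm is necessary.

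## Appendix A: Omitted details for Section 3

Throughout this appendix, $\sigma^2=GL=nmTL$. By (2), $L\le\sigma\le G\le DK/100$.

### A.1 Proof of Lemma 3

**The leader.** Let $C=C_j$ with $j\ge W_0$. Write $C(x_i)$ and $C(y_i)$ for the cumulative costs of the *stay* actions.

Under $C$, leaving has expected cost $DW_0\ge4m\max\{nT,L\}$. Staying until the goal costs $TC(x_i)\le2mnT$ from $x_i$, and $LC(y_i)\le2mL$ from $y_i$. So staying is optimal, and leaving $y_i$ is worse by at least $2mL$. The value of route $i$ is

$$\tfrac12TC(x_i)+pLC(y_i)=\tfrac T2\big(C(x_i)+C(y_i)\big).$$

Each stage adds $2m$ to $C(x_i)+C(y_i)$ for every $i$. Hence $\mathrm{OPT}(C_W)=nmT=G$.

**A lower bound on the variance.** Let $j$ be one of the first $m$ positions of the script that charge $y_i$. Under $C_{j-1}$, every other route is worse than route $i$ by at least $mT/2$.

For a policy $\pi$, let $\alpha$ be the probability that it picks another route. Let $\alpha'$ be the probability that it plays *leave* at $y_i$. The gap of a policy is the occupancy-weighted sum of the gaps of its actions, so

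$$\mathrm{gap}(\pi,C_{j-1})\ge\alpha mT/2+2mL\alpha'.$$

Flow conservation at $y_i$ reads $(1-\alpha)p=\alpha'+q_\pi(y_i,\text{stay})/L$. Therefore

$$J(\pi,d_j)=q_\pi(y_i,\text{stay})=\frac T2-\frac{\alpha T}2-L\alpha'\ge\frac T2-\frac{\mathrm{gap}(\pi,C_{j-1})}m.$$

Put $k=t+j$. The hypothesis gives $\mathbb E[X_k]\ge T/4$. The cost $X_k$ is nonzero with conditional probability at most $p\le1/2$. By Cauchy–Schwarz,

$$\mathbb E_k[X_k^2]-(\mathbb E_kX_k)^2\ge\Big(\frac1p-1\Big)(\mathbb E_kX_k)^2\ge\frac LT(\mathbb E_kX_k)^2.$$

By Jensen's inequality, the right side has expectation at least $TL/16$. There are $nm$ such positions $j$, and martingale differences are orthogonal. So $\mathbb E[\mathrm{Dev}^2]\ge\sigma^2/16$.

**Upper bounds on the moments.** Under any policy, the cost of an episode is stochastically dominated as follows.

- When $f$ is charged, it is dominated by a geometric variable of mean $D$.
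- When the $x$-states are charged, it is dominated by a geometric variable of mean $T$.
- When $y_i$ is charged, it is dominated by a geometric variable of mean $L$ times an independent Bernoulli($p$) variable.

A geometric variable of mean $\mu$ has second moment at most $2\mu^2$ and fourth moment at most $24\mu^4$. Set $v_j=2D^2$, $2T^2$ and $TL$ in the three cases, and $v_j=0$ if $d_j=0$. Then, for $k=t+j$,

$$\mathbb E_k[X_k^2]\le v_j,\qquad\mathbb E_k[(X_k-\mathbb E_kX_k)^4]\le2\,\mathbb E_k[X_k^4]\le24L^2v_j.$$

Since $W_0\le5m\max\{nT,L\}/D$ and $D\le T\le L$,

$$\sum_jv_j\le10mD\max\{nT,L\}+4nmT^2+2nmTL\le16\sigma^2. \tag{3}$$

Apply Lemma 9 with $V=16\sigma^2$ and $L\le\sigma$. It gives

$$\mathbb E[\mathrm{Dev}^+]\ge\frac{(\sigma^2/16)^{3/2}}{2\sqrt{3200\,\sigma^4}}\ge\frac\sigma{8000}.\qquad\blacksquare$$

### A.2 Proof of Lemma 4

For $F:\Pi\to\mathbb R_{\ge0}$, define $\Phi_k(F)=\inf_{\pi\in\Pi}\{F(\pi)+\psi_k(\pi)\}$. Then $\Phi_k(0)=0$. If $\pi$ attains $\Phi_k(F)$, then for every $F'\ge0$,

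$$F(\pi)\le\Phi_k(F)\qquad\text{and}\qquad F'(\pi)\ge\Phi_k(F+F')-\Phi_k(F). \tag{4}$$

We also use that $\mathrm{OPT}(C_j)\le G$ for all $j$, and that $\mathbb E[\mathrm{Reg}]=\mathbb E[R_K]\le\rho$ on every sequence in $\mathcal C$.

**Adaptive rules.** Take $t=0$ and let $F_j=\ell_1+\dots+\ell_j$. By (4) and $\Phi_{k+1}\le\Phi_k+b_k$,

$$\ell_k(\pi_k)\ge\Phi_{k+1}(F_k)-\Phi_k(F_{k-1})-b_k.$$

Summing over $k\le j$ gives, for $0\le j\le W$,

$$(1+\beta)\sum_{k\le j}J(\pi_k,d_k)\ge\Phi_{j+1}(F_j)-B\ge J(\pi_{j+1},C_j)-B. \tag{5}$$

The script cut off after $j$ episodes belongs to $\mathcal C$. So the sum on the left has expectation at most $\mathrm{OPT}(C_j)+\rho$. Hence $\mathbb E[\mathrm{gap}(\pi_{j+1},C_j)]\le\beta G+2\rho+B\le2\Delta$, which proves (a).

For $j=W$, inequality (5) gives $(1+\beta)(\mathrm{Reg}+G)\ge G-B$. So $\mathrm{Reg}^-\le B+\beta G$ almost surely, which proves (b).

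**Scheduled rules.** Definition 1 forces $\ell(\cdot,0)=0$. So, whatever the delay, the cumulative surrogate after $j$ positions of the script is $F_j=\sum_{i\le j}\ell(\cdot,d_i)$. Define

$$\Psi_{k,j}=\Phi_k(F_j)-\mathrm{OPT}(C_j).$$

These quantities depend only on the seed. They are nonnegative, and $\Psi_{k,0}=0$.

*Step 1: the penalties have little effect on average.* We claim that for every $j\le W$,

$$\sum_{k=W}^K\mathbb E[\Psi_{k,j}]\le4K\Delta. \tag{6}$$

Let $e=C_j/W\in[0,1]^\Gamma$ and $F=W\ell(\cdot,e)$. Then $F_j\le(1+\beta)J(\cdot,C_j)\le(1+\beta)F$. Since $\psi_k\ge0$, it follows that $\Phi_k(F_j)\le(1+\beta)\Phi_k(F)$.

For $u\in\{0,\dots,K-1\}$, consider the sequence in $\mathcal C$ that equals $e$ in the episodes $u<k\le\min\{u+W,K\}$. Run the rule on all these sequences with the same seed, and let $\pi_k^u$ be the policy it plays. For those $k$, put $z_k^u=\mathrm{gap}(\pi_k^u,e)\ge0$. On sequence $u$ we have $\mathrm{Reg}=\sum_kz_k^u$. Hence

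$$\sum_u\sum_k\mathbb E[z_k^u]\le K\rho.$$

Fix $k\ge W$. As $u$ runs from $k-1$ down to $k-W$, the cumulative surrogate before episode $k$ runs through $0,F/W,\dots,(W-1)F/W$. So (4) telescopes:

$$\Phi_k(F)\le\sum_{u=k-W}^{k-1}\ell(\pi_k^u,e)\le(1+\beta)\Big(\mathrm{OPT}(C_j)+\sum_{u=k-W}^{k-1}z_k^u\Big).$$

Since $(1+\beta)^2\le1+3\beta\le4$, we get $\Psi_{k,j}\le3\beta G+4\sum_uz_k^u$. Summing over $k$ proves (6).

*Step 2: proof of (a).* Draw $t\in\{W,\dots,2W-1\}$, independently of the seed, with

$$\Pr[t=u]=\frac{2W-u}Z,\qquad Z=\frac{W(W+1)}2.$$

Each value has probability at most $2/(W+1)\le6/K$. By the first part of (4), $\mathrm{gap}(\pi_{t+j},C_{j-1})\le\Psi_{t+j,j-1}$. By (6), this has expectation at most $24\Delta$.

*Step 3: proof of (b).* By the second part of (4),

$$(1+\beta)(\mathrm{Reg}+G)\ge\sum_{j=1}^W\big(\Phi_{t+j}(F_j)-\Phi_{t+j}(F_{j-1})\big)\ge G+\sum_{j=1}^{W-1}\big(\Psi_{t+j,j}-\Psi_{t+j+1,j}\big).$$

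The last step uses $\Psi_{t+1,0}=0$ and $\Psi_{t+W,W}\ge0$.

Fix $j$ and write $a_u=\mathbb E[\Psi_{u+j,j}]\ge0$. Summation by parts and (6) give

$$\sum_{u=W}^{2W-1}\frac{2W-u}Z(a_u-a_{u+1})=\frac1Z\Big(Wa_W-\sum_{u=W+1}^{2W}a_u\Big)\ge-\frac{4K\Delta}Z\ge-\frac{24\Delta}W.$$

Summing over $j$ yields $(1+\beta)\mathbb E[\mathrm{Reg}]\ge-\beta G-24\Delta$. So $\mathbb E[\mathrm{Reg}]\ge-25\Delta$.

The seed and $t$ determine all the policies played. Therefore $\mathrm{Reg}=\mathbb E[R_K\mid t,\text{seed}]$, and Jensen's inequality gives $\mathbb E[\mathrm{Reg}^+]\le\rho$. We conclude that

$$\mathbb E[\mathrm{Reg}^-]=\mathbb E[\mathrm{Reg}^+]-\mathbb E[\mathrm{Reg}]\le26\Delta.\qquad\blacksquare$$

### A.3 Proof of Proposition 5

If $\Delta>mT/96$, there is nothing to prove. Otherwise, play the script with the delay from Lemma 4. Part (a) verifies the hypothesis of Lemma 3. Together with part (b), this gives

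$$\sigma/8000\le\mathbb E[\mathrm{Dev}^+]\le\mathbb E[R_K^+]+\mathbb E[\mathrm{Reg}^-]\le27\Delta.\qquad\blacksquare$$

### A.4 Proof of Theorem 6

**Parameters.** Let $\epsilon=\kappa^2/32$, and set

$$G_0=\min\{DK,\ r/\beta\},\qquad L=\frac{r^2}{G_0},\qquad m=\Big\lfloor\frac r{100T}\Big\rfloor,\qquad n=\Big\lfloor\frac{\epsilon G_0}{mT}\Big\rfloor.$$

Then $L=\max\{r^2/(DK),\ \beta r\}$. The four upper bounds on $r$ in (1) say exactly that

$$L\le U\qquad\text{and}\qquad L\le DTK/r.$$

The assumptions $r^2\ge4DTK/\epsilon^2$ and $K\ge T$ give

$$r\ge2T/\epsilon,\qquad4T/\epsilon^2\le L\le\epsilon^2r/4,\qquad G_0=r^2/L\ge4r/\epsilon^2.$$

So $m,n\ge1$, and

$$r/200\le mT\le r/100,\qquad\epsilon G_0/2\le G\le\epsilon G_0.$$

Condition (2) holds because $T\le L\le mT\le G$, $G\le\epsilon DK$ and $mL\le DK/100$. Since $T+1\le L\le U$, the MDP $M(n,L)$ has the stated hitting times.

**The expectation.** We have $\beta G\le\epsilon r$ and $\epsilon r^2/2\le\sigma^2\le\epsilon r^2$. Proposition 5 gives

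$$\rho+B+\epsilon r\ge\kappa r\min\{1/200,\ \sqrt{\epsilon/2}\}=4\epsilon r.$$

As $B\le\epsilon r$, we obtain $\rho\ge2\epsilon r$. Fix a sequence in $\mathcal C$ that attains $\rho$.

**The probabilities.** On every sequence in $\mathcal C$, and for all choices of policies,

$$\sum_k\mathbb E_k[X_k^2]\le16\sigma^2,\qquad\sum_k\mathbb E_k[X_k]\le DW_0+2G\le DK. \tag{7}$$

For prefixes of the script, the first bound is (3). The second holds because each of the $4nm$ episodes in the stages has expected cost at most $T/2$.

For the constant sequences, note that $C_j/W$ is the average of $d_1,\dots,d_j$ and $W-j$ zero functions. By convexity, each of the at most $W$ nonzero episodes contributes at most a $1/W$ fraction of each bound.

By (7), $R_K^+\le DK+|\mathrm{Dev}|$, so $\mathbb E[(R_K^+)^2]\le2(DK)^2+32\sigma^2\le3(DK)^2$. The Paley–Zygmund inequality gives

$$\Pr[R_K\ge\epsilon r]\ge\frac{\rho^2}{4\,\mathbb E[(R_K^+)^2]}\ge\frac{16DTK}{12(DK)^2}\ge\frac1K.$$

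With independent episodes, (7) gives $\mathrm{Var}(R_K^+)\le\mathrm{Var}(R_K)\le16\sigma^2\le16\epsilon r^2$. The same inequality then yields

$$\Pr[R_K\ge\epsilon r]\ge\frac{\rho^2}{4(\rho^2+16\epsilon r^2)}\ge\frac\epsilon{20}.\qquad\blacksquare$$

### A.5 Proof of Corollary 7

Take $L=nT$ and $m=\lfloor DK/(100nT)\rfloor\ge1$. Then (2) holds and $G\ge DK/200$. Proposition 5 with $B=\beta=0$ gives $\rho=\Omega(\min\{DK/n,\sqrt{nDTK}\})$. The second term is the smaller one, because $DK\ge n^3T$. $\blacksquare$

## Appendix B: Omitted details for Section 4

### B.1 Proof of Theorem 8

Since $T\le K$, we have $r\le DK$ and $\eta\le1/2$. In particular, $H\le2DTK/r$.

**The comparator.** Let $\bar\pi$ follow $\pi^\star$ for $H$ steps and then follow $\pi^f$. Its expected length is at most $T+D\le2T$, so $\bar\pi\in\Pi_H$.

Let $\tau$ be the hitting time of $\pi^\star$ from $s_0$. Markov's inequality gives $\Pr[\tau>H]\le T/H$. Applying it to successive blocks of $\lceil2U\rceil$ steps gives $\Pr[\tau>i\lceil2U\rceil]\le2^{-i}$. Whichever term defines $H$, it follows that

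$$\sum_kJ(\bar\pi,c_k)-\mathrm{OPT}\Big(\sum_kc_k\Big)\le DK\Pr[\tau>H]\le r+D. \tag{8}$$

Under the cost $\sum_kc_k$, the fast policy pays at most $DK$ in expectation from every state. By optimality, so does $\pi^\star$. Hence $\bar\pi$ pays at most $2DK$ from every state and step. Writing the weight $h$ as $\sum_{h'\le h}1$, we obtain

$$\sum_k\sum_{s,a,h}h\,q_{\bar\pi}(s,a,h)\,c_k(s,a)\le\sum_{h'=1}^{H+1}2DK\Pr[\tau\ge h']\le2DTK. \tag{9}$$

Also $\sum_k\ell(\bar\pi,c_k)\le4DK$, since $1+\lambda h\le2$.

**The surrogate regret.** Write $q_k=q_{\pi_k}$ and $\tilde c_k(s,a,h)=(1+\lambda h)c_k(s,a)\in[0,2]$. Delete the coordinates that vanish on the whole polytope. Let $\Phi(F)=\min_q\{\langle q,F\rangle+\psi(q)\}$ and $F_k=\sum_{j\le k}\tilde c_j$.

First-order optimality of $q_k$ gives

$$\Phi(F_k)-\Phi(F_{k-1})\ge\min_{q\ge0}\Big\{\langle q,\tilde c_k\rangle+\frac{\mathrm{KL}(q,q_k)}\eta\Big\}=\frac{\langle q_k,1-e^{-\eta\tilde c_k}\rangle}\eta\ge(1-\eta)\,\ell(\pi_k,c_k),$$

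where $\mathrm{KL}$ is the unnormalized relative entropy.

On the polytope we have $1\le\|q\|_1\le2T$. So $0\le\psi\le2T\iota/\eta$, where $\iota=\ln(2TSA(H+1))$. Summing over $k$ and rearranging,

$$\sum_k\ell(\pi_k,c_k)-\sum_k\ell(\bar\pi,c_k)\le\frac{4T\iota}\eta+8\eta DK=\tilde O(\sqrt{DTK}). \tag{10}$$

Define $V=\sum_k\sum_{s,a}\sum_{h\le H}h\,q_k(s,a,h)\,c_k(s,a)$. Combining (8), (9), (10) and $\lambda\le1/\sqrt{DTK}$ gives

$$\mathrm{Reg}+\lambda V\le\tilde O(\sqrt{DTK}+r),\qquad V\le H\sum_k\ell(\pi_k,c_k)=\tilde O(HDK). \tag{11}$$

**The deviation.** Split $X_k=X_k'+X_k''$, where $X_k'\in[0,H]$ is the cost of the first $H$ steps. Any numbers $a_h\in[0,1]$ satisfy $(\sum_ha_h)^2\le2\sum_hh\,a_h$. Hence $\sum_k\mathbb E_k[(X_k')^2]\le2V$.

The remainder $X_k''$ is at most the time spent following $\pi^f$. So it exceeds $i\lceil2D\rceil$ with conditional probability at most $2^{-i}$.

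Apply Lemma 10 to $X_k'$ and Lemma 11 to $X_k''$. For any fixed $\theta\in(0,1/H]$, with probability at least $1-\delta$,

$$\mathrm{Dev}\le2\theta V+\big(1/\theta+O(D\sqrt K)\big)\ln(2/\delta). \tag{12}$$

**The unbiased case.** Suppose $r^2=DUK$ or $r^3=T(DK)^2$. In the first case use $H=\tilde O(U)$, and in the second use $H\le2DTK/r$. Both give $HDK=\tilde O(r^2)$. Since $r\le DK$, we also have $H=\tilde O(r)$.

Take $\theta=1/\max\{H,r\}$. Then $\theta V$ and $1/\theta$ are both $\tilde O(r)$, and the claim follows from (11) and (12).

**The skewed case.** Otherwise $r=U/\beta$ or $r^2=DTK/\beta$. The same two bounds on $H$ give $H=\tilde O(\beta r)$. Hence $1/\lambda=\tilde O(\sqrt{DTK}+r)$.

Take $\theta=\lambda/2$. The term $2\theta V=\lambda V$ in (12) is absorbed by (11), and the claim follows.

The algorithm does not depend on $\delta$, so integrating the tail bound gives the bound on $\mathbb E[R_K^+]$. $\blacksquare$

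## Appendix C: Concentration and anti-concentration inequalities

We use the Paley–Zygmund inequality in the form $\Pr[Y\ge\mathbb EY/2]\ge(\mathbb EY)^2/(4\,\mathbb E[Y^2])$ for $Y\ge0$.

**Lemma 9.** Let $Y=\sum_kZ_k$ be a finite sum of martingale differences. Suppose that $\mathbb E_k[Z_k^2]\le v_k$ and $\mathbb E_k[Z_k^4]\le24L^2v_k$, for constants with $\sum_kv_k\le V$. Then

$$\mathbb E[Y^+]\ge\frac{(\mathbb E[Y^2])^{3/2}}{2\sqrt{8V^2+72L^2V}}.$$

*Proof.* For real $y$ and $z$, we have $(y+z)^4\le y^4+4y^3z+8y^2z^2+3z^4$. Every partial sum has second moment at most $V$. So step $k$ raises the fourth moment by at most $8Vv_k+72L^2v_k$, and $\mathbb E[Y^4]\le8V^2+72L^2V$. Hölder's inequality gives $\mathbb E[Y^2]\le(\mathbb E|Y|)^{2/3}(\mathbb E[Y^4])^{1/3}$. Finally, $\mathbb E[Y^+]=\mathbb E|Y|/2$ because $\mathbb EY=0$. $\blacksquare$

**Lemma 10** (Freedman's inequality, in the form of Beygelzimer et al., 2011). Let $X_k\in[0,H]$ be adapted and let $\theta\in(0,1/H]$. With probability at least $1-\delta$,

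$$\sum_k(X_k-\mathbb E_kX_k)\le\theta\sum_k\mathbb E_k[X_k^2]+\frac{\ln(1/\delta)}\theta.$$

**Lemma 11.** Let $X_1,\dots,X_K\ge0$ be adapted. Suppose that, for every integer $i\ge0$, $X_k$ exceeds $ia$ with conditional probability at most $2^{-i}$. With probability at least $1-\delta$,

$$\sum_k(X_k-\mathbb E_kX_k)\le O\big(a\sqrt K\ln(e/\delta)\big).$$

*Proof.* The tail bound gives $\mathbb E_k[X_k^2e^{X_k/(4a)}]=O(a^2)$. Let $\theta=1/(4a\sqrt K)$. Since $e^x\le1+x+x^2e^x$ for $x\ge0$, we have $\mathbb E_k[e^{\theta(X_k-\mathbb E_kX_k)}]\le e^{O(1/K)}$. Iterating over $k$ and applying Markov's inequality proves the claim. $\blacksquare$
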